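\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\btw}{\beta_{\theta w}}
\newcommand{\ett}{\eta_\theta}
\newcommand{\etw}{\eta_w}
\newcommand{\hv}{\hat v}
\newcommand{\hg}{\hat g}
\newcommand{\tg}{\tilde g}
\newcommand{\tih}{\tilde h}
\newcommand{\hy}{\widehat Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Private Fair Learning via a Single Descent Lemma}
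\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models that inform decisions about people are often required to be both fair and private. Lowy, Gupta and Razaviyayn proved that such models can be trained by noisy stochastic gradient descent-ascent, with expected squared gradient norm $\mathcal O(\sqrt{d\ln(1/\delta)}/(\epsilon n))$. Their proof, like the shorter Lyapunov proofs known for related algorithms, estimates the progress of the two players separately and then couples the estimates. In this paper, we give a proof with no coupling step. We exhibit one function on which the algorithm can be analyzed as \emph{ordinary stochastic gradient descent}. The convergence argument consists of two short lemmas, both proved from first principles. It covers general nonconvex-strongly concave problems, uses no smoothness in the maximization variable, and gives the same rate for \emph{every batch size}.
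\end{abstract}

\section{Introduction}

Training a model that does not discriminate usually requires demographic data, which the model may then leak. This tension led \citet{jagielski} to study fair learning under \emph{differential privacy} (DP). \citet{lgr} gave an algorithm for the problem, DP-FERMI, that provably converges with minibatches. Their main theorem (Theorem~3.4 there) bounds its stationarity gap. They derive it from a general theorem on noisy stochastic gradient descent-ascent (DP-SGDA) for nonconvex-strongly concave problems $\min_\theta\max_{w\in\WW}F(\theta,w)$ (Theorems~E.1 and~E.3 there).

The difficulty is that the ascent variable chases a moving target, the maximizer $w^*(\theta)$. Let $\Phi(\theta)=F(\theta,w^*(\theta))$. Following \citet{lin}, the original proof (i) shows that $w^*$ is Lipschitz and $\Phi$ is smooth, (ii) derives an inexact descent inequality for $\Phi$, (iii) shows that the ascent step contracts the tracking error, (iv) bounds the damage done to that error by the descent step, and (v) unrolls the resulting recursion. The simplest proofs we know use a Lyapunov function $\Phi+c\|w-w^*(\theta)\|^2$ \citep{chen} or $\Phi+c(\Phi-F)$ \citep{yang22}. They replace (v) by a weighted sum of inequalities, but they keep (i)--(iv). See Table~\ref{tab} and Appendix~\ref{app:related}.

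\textbf{Our Contributions:} We move the quadratic term \emph{inside} the maximum, and work with
\begin{equation}\label{eq:V}
V(\theta,w):=\max_{v\in\WW}\big\{F(\theta,v)+c\|v-w\|^2\big\}.
\end{equation}
The proof then has two steps:
\begin{enumerate}
\item Completing one square gives a \emph{descent lemma} for $V$ in both variables at once, with the projection onto $\WW$ included (Lemma~\ref{lem:descent}).
\item The trivial inequality $V\ge\Phi$ shows that the mean update is a \emph{descent direction} for $V$ (Lemma~\ref{lem:step}).
\end{enumerate}
Telescoping finishes the proof. We need no bound on the motion of $w^*$, no contraction or co-coercivity, and no recursion for the tracking error.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & Allows & Rate holds for & Needs smooth- & Separate tracking\\
Analysis & projection & any batch size & ness in $w$ & estimate\\
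\midrule
\citet{lin,lgr} & yes & no & yes & yes\\
\citet{chen}$^*$ & no & yes & yes & yes\\
\citet{yang22} & no & yes & yes & yes\\
This work & yes & yes & no & no\\
\bottomrule
\end{tabular}
\caption{Analyses of stochastic descent-ascent. $^*$Also assumes Lipschitz Hessians.}
\label{tab}
\end{table}

\section{Problem Setting and Preliminaries}

A data set is a tuple $Z=(z_1,\dots,z_n)$. Two data sets are \emph{adjacent} if they differ in one record.

\begin{definition}[Differential Privacy, \citealp{dwork}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(Z)\in O)\le e^\epsilon\,\mathbb P(\mathcal A(Z')\in O)+\delta$ for all adjacent $Z,Z'$ and all events $O$.
\end{definition}

This protects all features of a record, and in particular its sensitive attribute. As in \citet{lgr}, we take $\delta\in(0,1)$ and $0<\epsilon\le2\ln(1/\delta)$ throughout. The general problem is to minimize
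\[
\Phi(\theta):=\max_{w\in\WW}F(\theta,w),\qquad F(\theta,w):=\frac1n\sum_{i=1}^n f(\theta,w;z_i),
\]
over $\theta\in\R^{d_\theta}$, where $f$ is differentiable in $(\theta,w)$.

\begin{assumption}\label{ass}
The following hold for all $\theta$, all $w\in\WW$ and all $z$, with positive constants that do not depend on the data.
\begin{enumerate}
\item $\|\nabla_\theta f(\theta,w;z)\|\le L_\theta$ and $\|\nabla_w f(\theta,w;z)\|\le L_w$.
\item $\nabla_\theta F$ is $\beta_\theta$-Lipschitz in $\theta$ and $\btw$-Lipschitz in $w$.
\item $F(\theta,\cdot)$ is $\mu$-strongly concave on $\WW$. Its maximizer over $\WW$ is denoted $w^*(\theta)$.
\item $\WW\subset\R^{d_w}$ is convex and compact with diameter at most $D$, and $\Phi(\theta_0)-\inf\Phi\le\Delta$.
\end{enumerate}
\end{assumption}

We write $\lesssim$ for inequality up to an absolute constant, and set
\begin{gather*}
\beta:=\beta_\theta+\frac{\btw^2}{\mu},\qquad \kappa:=\frac{\btw}{\mu},\qquad \nu:=\frac{\sqrt{\ln(1/\delta)}}{\epsilon n},\\
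M:=\beta\Delta+\btw^2D^2,\qquad N:=d_\theta L_\theta^2+\kappa^2d_wL_w^2 .
\end{gather*}

\section{Private Fair ERM via a Reversed Moreau Envelope}

In fair learning, a record $z=(x,s,y)$ consists of features $x$, a sensitive attribute $s\in[k]$ and a label $y\in[l]$. The model predicts label $j$ with probability $\FF_j(x,\theta)$ and incurs loss $\ell(\theta,x,y)$. Let $\hat p_{\hy,S}(j,s)=\frac1n\sum_{i:s_i=s}\FF_j(x_i,\theta)$, with marginals $\hat p_{\hy}$ and $\hat p_S$. As in \citet{lgr}, only data sets with $\min_s\hat p_S(s)\ge\rho>0$ are considered. For $\lambda>0$, the objective is
\[
\mathrm{FERMI}(\theta):=\frac1n\sum_{i=1}^n\ell(\theta,x_i,y_i)+\lambda\Bigg(\sum_{j,s}\frac{\hat p_{\hy,S}(j,s)^2}{\hat p_{\hy}(j)\,\hat p_S(s)}-1\Bigg).
\]
Its min-max form, due to \citet{fermi}, has a variable $W\in\R^{k\times l}$ and summands
\begin{equation}\label{eq:f}
f(\theta,W;z)=\ell(\theta,x,y)+\lambda\ip{\FF(x,\theta)}{\varphi_s(W)}-\lambda,\qquad
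\varphi_s(W)_j:=\frac{2W_{sj}}{\sqrt{\hat p_S(s)}}-\sum_{s'=1}^kW_{s'j}^2 .
\end{equation}

\subsection{Convergence of Noisy DP-FERMI and DP-SGDA}

DP-FERMI is Algorithm~\ref{alg} applied to \eqref{eq:f} with $W_0=0$. (The original listing multiplies the $\theta$-noise by $\lambda$, which only rescales $\sigma_\theta$.)

\begin{algorithm}[h]
\caption{Noisy DP-SGDA, as in \citet{lgr}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$, $w_0\in\WW$, step sizes $\ett,\etw$, noise levels $\sigma_\theta,\sigma_w$, batch size $m$, horizon $T$.
\FOR{$t=0,\dots,T-1$}
\STATE Choose a uniformly random $m$-subset $B\subseteq[n]$ and fresh independent Gaussian noises.
\STATE $\tg\gets\frac1m\sum_{i\in B}\nabla_\theta f(\theta_t,w_t;z_i)+\mathcal N(0,\sigma_\theta^2I)$, \quad $\tih\gets\frac1m\sum_{i\in B}\nabla_w f(\theta_t,w_t;z_i)+\mathcal N(0,\sigma_w^2I)$.
\STATE $\theta_{t+1}\gets\theta_t-\ett\tg$, \quad $w_{t+1}\gets\Pi_\WW(w_t+\etw\tih)$.
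\ENDFOR
\STATE \textbf{Return} $\hat\theta_T$, chosen uniformly from $\theta_1,\dots,\theta_T$.
\end{algorithmic}
\end{algorithm}

We always use the following parameters, where $\gamma\in(0,1]$ and $C=10^4$ (not optimized):
\begin{equation}\label{eq:par}
\ett=\frac{\gamma}{16\beta},\qquad\etw=\frac\gamma\mu,\qquad\sigma_\theta^2=CT\nu^2L_\theta^2,\qquad\sigma_w^2=CT\nu^2L_w^2 .
\end{equation}

\begin{theorem}[cf.\ Theorem 3.4 of \citealp{lgr}]\label{thm:fermi}
Let $\ell(\cdot,x,y)$ and $\FF(x,\cdot)$ be Lipschitz with Lipschitz gradients, and let the average of \eqref{eq:f} over the data be $\mu$-strongly concave in $W$. Let $\WW$ be any ball containing $\{W:\|W\|_F\le\sqrt{l/\rho}\}$. Then, for every batch size $m\in[n]$, there are parameters for which DP-FERMI is $(\epsilon,\delta)$-DP and
\[
\E\|\nabla\mathrm{FERMI}(\hat\theta_T)\|^2=\mathcal O\bigg(\frac{\sqrt{\max(d_\theta,kl)\ln(1/\delta)}}{\epsilon n}\bigg).
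\]
The hidden constant depends only on $D=\operatorname{diam}\WW$, $\lambda$, $\rho$, $\mu$, the initial gap bound $\Delta$, and the Lipschitz and smoothness constants of $\ell$ and $\FF$.
\end{theorem}

Strong concavity here means that $2\lambda\hat p_{\hy}(j)\ge\mu$ for all $j$ and $\theta$. \citet{lgr} take strong concavity from their Theorem~3.2 and leave $\mu$ and $\Delta$ implicit. Both enter their bound through their Theorem~E.3, so we display them. Theorem~\ref{thm:fermi} is a special case of the next result.

\begin{theorem}[cf.\ Theorems E.1 and E.3 of \citealp{lgr}]\label{thm:sgda}
Grant Assumption~\ref{ass}. Take any $m\in[n]$ and any integer $T\ge\max\{\epsilon n^2/(4m^2),\ \nu^{-2},\ \nu^{-1}\sqrt{M/N}\}$, and use \eqref{eq:par} with $\gamma=\sqrt{M/N}/(\nu T)$. Then Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP and
\[
\E\|\nabla\Phi(\hat\theta_T)\|^2\lesssim\sqrt{\beta\Delta+\btw^2D^2}\,\Big(L_\theta\sqrt{d_\theta}+\kappa L_w\sqrt{d_w}\Big)\frac{\sqrt{\ln(1/\delta)}}{\epsilon n}.
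\]
\end{theorem}

Privacy is proved in Appendix~\ref{app:privacy} and convergence in Appendix~\ref{app:utility}. Three comparisons with the original are worth making.

First, the final bound of Theorem~E.3 is the one above with $L_\theta$ multiplied by $\sqrt{\beta_w/\mu}\ge1$, where $\beta_w$ is the smoothness constant in $w$. That theorem also needs large batches and assumes $\nabla_wF(\theta,w^*(\theta))=0$.

Second, Theorem~\ref{thm:sgda} uses many small steps. Under the additional assumptions of the original, a few more lines recover its exact step sizes and its iteration count (Proposition~\ref{prop:long}).

Third, the original noise levels have $8$ in place of $C$. Our convergence proof works for every absolute constant $C$, including $8$. Privacy over the whole range $\epsilon\le2\ln(1/\delta)$, however, requires a larger constant (Remark~\ref{rem:eight}).

\section{Concluding Remarks}

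We reproved the convergence of stochastic private fair learning by viewing descent-ascent as a stochastic descent method for the function \eqref{eq:V}. Since $V$ is a maximum over a \emph{fixed} set of comparison points, one can bound the effect of an update at each point separately. Strong concavity then pays for the change of maximizer. The same argument may be useful for other single-loop methods with a constrained inner variable.

\appendix
\section*{Appendix}

\section{Further Discussion of Related Work}\label{app:related}

\noindent\textbf{Private Min-Max Optimization:} \citet{zhang} also analyze DP-SGDA, by the tracking argument of \citet{lin} with large batches. They and \citet{xu} obtain stronger guarantees for different, variance-reduced algorithms.

\medskip\noindent\textbf{Lyapunov Functions for Descent-Ascent:} The closest earlier potential is $\Phi+c\|w-w^*(\theta)\|^2$. It is in general only as regular as $w^*$, so \citet{chen} assume Lipschitz Hessians to handle small batches. Our $V$ is a smooth substitute for it. The potential $\Phi+c(\Phi-F)$ of \citet{yang20,yang22} has the advantage of covering Polyak-{\L}ojasiewicz inner problems. See \citet{ha} for tight rates in that setting, including simultaneous updates, and \citet{lee} for a noiseless continuous-time version. Those results concern ascent without projection, and a projection can increase $\Phi-F$. It cannot increase $V$.

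\medskip\noindent\textbf{Envelopes as Potentials:} In the variable $w$, the function \eqref{eq:V} is a Moreau envelope with the sign of the quadratic reversed. The idea of analyzing a projected stochastic method through an envelope, which absorbs the projection, is taken from \citet{davis}. \citet{hu} use a different envelope in the inner variable, of forward-backward type, to turn min-max problems into minimization problems. The final telescoping is the standard analysis of stochastic gradient descent \citep{ghadimi}. We are not aware of an earlier use of \eqref{eq:V} for descent-ascent.

\section{DP-SGDA and DP-FERMI: Privacy}\label{app:privacy}

Like \citet{lgr}, we deduce privacy from standard accounting results. We use the following facts about the R\'enyi divergence $\mathsf D_\alpha$.

\begin{itemize}
\item[(R1)] \citep{mironov} $\mathsf D_\alpha$ is nondecreasing in $\alpha$ and does not increase under post-processing, and bounds on it add under adaptive composition. For unit-variance Gaussians with means at distance $u$, it equals $\alpha u^2/2$. For $\alpha\ge2$, $\mathsf D_\alpha(P\|Q)\le\frac32\mathsf D_{2\alpha}(P\|R)+\mathsf D_{2\alpha}(R\|Q)$. A bound $\mathsf D_\alpha\le\epsilon'$ on all adjacent inputs implies $(\epsilon'+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-DP.
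\item[(R2)] (Subsampling theorem of \citealp{bun}, Gaussian case.) Apply a unit-variance Gaussian mechanism of sensitivity $u$, with $u^2\le1/5$, to a uniformly random $m$-subset of the data, with $q=m/n\le1/10$. Then $\mathsf D_\alpha\le\frac{13}2\alpha q^2u^2$ on adjacent inputs, for $1<\alpha<\ln(1/q)/(2u^2)$.
\end{itemize}
If $q>1/10$, the plain Gaussian bound $\alpha u^2/2$ is at most $50\alpha q^2u^2$. So for every $q$,
\begin{equation}\label{eq:sub}
\mathsf D_\alpha\le50\alpha q^2u^2\qquad\text{if } u^2\le1/5\text{ and }1<\alpha\le1/u^2 .
\end{equation}

The function \eqref{eq:f} depends on the whole data set through $\hat p_S$. We therefore allow $f=f_Z$, provided that for adjacent $Z,Z'$ and all arguments,
\begin{equation}\label{eq:stable}
\|\nabla_\theta f_Z-\nabla_\theta f_{Z'}\|\le L_\theta/n,\qquad\|\nabla_wf_Z-\nabla_wf_{Z'}\|\le L_w/n .
\end{equation}
The convergence proof fixes $Z$, so Theorem~\ref{thm:sgda} will hold for such $f$ as well.

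\begin{lemma}\label{lem:dp}
Assume \eqref{eq:stable} and part 1 of Assumption~\ref{ass}. If $T\ge\epsilon n^2/(4m^2)$, then Algorithm~\ref{alg} with the noise levels \eqref{eq:par} is $(\epsilon,\delta)$-DP.
\end{lemma}

\begin{proof}
Put $\Lambda=\ln(1/\delta)$ and $\alpha=1+2\Lambda/\epsilon\in[2,4\Lambda/\epsilon]$. Let $P,R,Q$ be the laws of the sequence of $T$ pairs $(\tg/\sigma_\theta,\tih/\sigma_w)$ when the algorithm runs on $(f_Z,Z)$, $(f_Z,Z')$, $(f_{Z'},Z')$ respectively. For fixed $f$, each step is a subsampled Gaussian mechanism with squared sensitivity at most
\[
u^2:=\frac{8}{CT\nu^2m^2}\le\frac{32\epsilon}{C\Lambda}.
\]
Thus $u^2\le1/5$ and $2\alpha u^2\le1$, and \eqref{eq:sub} gives $\mathsf D_{2\alpha}(P\|R)\le100\alpha Tq^2u^2$. Given the past and the batch, the Gaussian means under $R$ and $Q$ differ by at most $qu/2$, by \eqref{eq:stable}. So $\mathsf D_{2\alpha}(R\|Q)\le\alpha Tq^2u^2/4$. Since $Tq^2u^2=8\epsilon^2/(C\Lambda)$, we get
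\[
\mathsf D_\alpha(P\|Q)\le151\,\alpha Tq^2u^2\le4832\,\epsilon/C\le\epsilon/2 .
\]
As $\Lambda/(\alpha-1)=\epsilon/2$, the claim follows from (R1).
\end{proof}

\begin{remark}\label{rem:eight}
The lemma fails for $C=8$. Take $f=z\theta-w^2/2$ with $z=\pm1$, $\theta_0=0$, $m=n$ even, $\epsilon=2\ln(1/\delta)$ and $T=\lceil\epsilon/4\rceil$. Consider adjacent data sets with means $0$ and $-2/n$. Then $\theta_T/(\ett\sigma_\theta\sqrt T)$ has law $\mathcal N(0,1)$ and $\mathcal N(\sqrt\epsilon,1)$ respectively. The event $\hat\theta_T/(\ett\sigma_\theta\sqrt T)>\frac74\sqrt\epsilon$ has probability at most $e^{-49\epsilon/32}$ in the first case and at least $e^{-9\epsilon/32-o(\epsilon)}$ in the second. Since $\delta=e^{-\epsilon/2}$, this violates $(\epsilon,\delta)$-DP for large $\epsilon$.
\end{remark}

\section{DP-SGDA and DP-FERMI: Utility}\label{app:utility}

We prove the general result first and then specialize it to fair learning.

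\subsection{Noisy DP-SGDA as Stochastic Descent: Proof of Theorem~\ref{thm:sgda}}

Grant Assumption~\ref{ass}, and define $V$ on $\R^{d_\theta}\times\R^{d_w}$ by \eqref{eq:V} with $0\le c\le\mu/4$. The function maximized in \eqref{eq:V} is then $(\mu/2)$-strongly concave in $v$. Let $\hv=\hv(\theta,w)$ be its maximizer.

\begin{lemma}[Descent Lemma]\label{lem:descent}
For all $\theta,\xi\in\R^{d_\theta}$ and $w,\zeta\in\R^{d_w}$,
\[
V\big(\theta+\xi,\Pi_\WW(w+\zeta)\big)\le V(\theta,w)+\ip{\nabla_\theta F(\theta,\hv)}{\xi}-2c\ip{\hv-w}{\zeta}+2\beta\|\xi\|^2+3c\|\zeta\|^2 .
\]
\end{lemma}

\begin{proof}
Fix $v\in\WW$ and let $\tau=\|v-\hv\|$. Smoothness, nonexpansiveness of $\Pi_\WW$, and strong concavity give, in turn,
\begin{align*}
F(\theta+\xi,v)&\le F(\theta,v)+\ip{\nabla_\theta F(\theta,\hv)}{\xi}+\btw\tau\|\xi\|+\tfrac{\beta_\theta}2\|\xi\|^2,\\
c\|v-\Pi_\WW(w+\zeta)\|^2&\le c\|v-w\|^2-2c\ip{\hv-w}{\zeta}+2c\tau\|\zeta\|+c\|\zeta\|^2,\\
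F(\theta,v)+c\|v-w\|^2&\le V(\theta,w)-\tfrac\mu4\tau^2 .
\end{align*}
Add the three lines. The terms containing $\tau$ sum to at most
\[
\tfrac1\mu\big(\btw\|\xi\|+2c\|\zeta\|\big)^2\le\tfrac{2\btw^2}{\mu}\|\xi\|^2+2c\|\zeta\|^2 .
\]
Now maximize over $v$.
\end{proof}

For $c=0$ we have $V=\Phi$ and $\hv=w^*(\theta)$. The lemma and the lower bound $\Phi(\theta+\xi)\ge F(\theta+\xi,w^*(\theta))$ then show that $\Phi$ is differentiable, with $\nabla\Phi(\theta)=\nabla_\theta F(\theta,w^*(\theta))$. This is Danskin's formula.

From now on, $c:=\btw^2/(4\beta)\le\mu/4$. Consider one step $(\theta,w)\mapsto(\theta^+,w^+)$ of Algorithm~\ref{alg} with the parameters \eqref{eq:par}, and condition on $(\theta,w)$. The stochastic gradients $\tg,\tih$ have means $g=\nabla_\theta F(\theta,w)$ and $h=\nabla_wF(\theta,w)$, and
\begin{equation}\label{eq:S}
\E\|\tg-g\|^2+\kappa^2\,\E\|\tih\|^2\le L_\theta^2+d_\theta\sigma_\theta^2+\kappa^2(L_w^2+d_w\sigma_w^2)\le(1+CT\nu^2)N=:\Sigma .
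\end{equation}

\begin{lemma}[Expected Decrease]\label{lem:step}
$\E V(\theta^+,w^+)\le V(\theta,w)-\frac{\ett}4\|\nabla\Phi(\theta)\|^2+12\gamma\ett\Sigma$.
\end{lemma}

\begin{proof}
Let $r=\|\hv-w\|$ and $\hg=\nabla_\theta F(\theta,\hv)$. Since $V\ge\Phi$,
\begin{equation}\label{eq:key}
\Phi(\theta)-F(\theta,\hv)\le cr^2\le\tfrac\mu4r^2 .
\end{equation}
By strong concavity and $F(\theta,w)\le\Phi(\theta)$, it follows that
\[
\ip{h}{\hv-w}\ge F(\theta,\hv)-F(\theta,w)+\tfrac\mu2r^2\ge\tfrac\mu4r^2 .
\]
Apply Lemma~\ref{lem:descent} with $\xi=-\ett\tg$ and $\zeta=\etw\tih$, and take expectations. Using $\mu\etw=\gamma$, $2\beta\ett=\gamma/8\le\frac12$ and $3c\etw^2=12\gamma\ett\kappa^2$, we obtain
\begin{equation}\label{eq:mid}
\E V(\theta^+,w^+)\le V(\theta,w)-\tfrac{c\gamma}2r^2+\ett\big(\tfrac12\|g\|^2-\ip{\hg}{g}\big)+12\gamma\ett\Sigma .
\end{equation}
The left side of \eqref{eq:key} is at least $\frac\mu2\|\hv-w^*(\theta)\|^2$, so $\|\hv-w^*(\theta)\|\le r$. Hence both $g$ and $\nabla\Phi(\theta)$ lie within $\btw r$ of $\hg$, and
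\[
\tfrac12\|g\|^2-\ip{\hg}{g}=\tfrac12\|g-\hg\|^2-\tfrac12\|\hg\|^2\le\btw^2r^2-\tfrac14\|\nabla\Phi(\theta)\|^2 .
\]
Finally, $c\gamma/2=2\ett\btw^2$, so the terms in $r^2$ have a nonpositive sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgda}]
\textbf{Privacy:} This is Lemma~\ref{lem:dp}.

\noindent\textbf{Convergence:} Sum Lemma~\ref{lem:step} over $t=0,\dots,T$, where the last step is taken only in the analysis. Since $V(\theta_0,w_0)-\inf V\le\Delta+cD^2\le M/\beta$,
\begin{equation}\label{eq:master}
\E\|\nabla\Phi(\hat\theta_T)\|^2\le\frac{64M}{\gamma T}+96\gamma\Sigma .
\end{equation}
The conditions on $T$ ensure that $\gamma\le1$ and $\Sigma\le(C+1)T\nu^2N$. As $\gamma T=\sqrt{M/N}/\nu$, both terms are $\lesssim\nu\sqrt{MN}$, which gives the claimed bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fermi}}

\begin{proof}
Averaging \eqref{eq:f} over the data gives
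\[
F(\theta,W)=\frac1n\sum_{i=1}^n\ell(\theta,x_i,y_i)-\lambda+\lambda\sum_{s,j}\bigg(\frac{2\hat p_{\hy,S}(j,s)}{\sqrt{\hat p_S(s)}}W_{sj}-\hat p_{\hy}(j)W_{sj}^2\bigg).
\]
This is maximized at $W^*_{sj}=\hat p_{\hy,S}(j,s)/\big(\hat p_{\hy}(j)\sqrt{\hat p_S(s)}\big)$, with value $\mathrm{FERMI}(\theta)$. Each column of $W^*$ is nonnegative with sum at most $\rho^{-1/2}$, so $\|W^*\|_F^2\le l/\rho$. Thus $W^*\in\WW$ for every $\theta$, and $\Phi=\mathrm{FERMI}$.

On $\WW$ we have $\|W\|_F\le D$. So $\|\varphi_s\|\le D^2+2D/\sqrt\rho$, and the derivative of $\varphi_s$ has operator norm at most $2D+2/\sqrt\rho$. Also $\|\FF\|\le1$. By \eqref{eq:f}, Assumption~\ref{ass} therefore holds with constants depending only on the quantities listed in the theorem.

Replacing one record changes each $\hat p_S(s)^{-1/2}$ by at most $\rho^{-3/2}/(2n)$. It therefore changes $\varphi_s$ by at most $D\rho^{-3/2}/n$, and its derivative by at most $\rho^{-3/2}/n$. So \eqref{eq:stable} holds once we take $L_\theta\ge\lambda\operatorname{Lip}(\FF)D\rho^{-3/2}$ and $L_w\ge\lambda\rho^{-3/2}$. Now apply Theorem~\ref{thm:sgda} with $d_w=kl$.
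\end{proof}

\subsection{The Original Step Sizes and Iteration Count}

This subsection is not needed for the two theorems above. We add the remaining hypotheses of Theorem~E.3 of \citet{lgr}, in the form in which they are used there for co-coercivity.

\begin{proposition}\label{prop:long}
Grant Assumption~\ref{ass}. Suppose also that $F(\theta,\cdot)$ is $\beta_w$-smooth on $\R^{d_w}$ and that $w^*(\theta)$ is its unconstrained maximizer. Let $\kappa_w=\beta_w/\mu\ge1$ and use \eqref{eq:par} with $\gamma=1/\kappa_w$, so that $\ett=1/(16\kappa_w\beta)$ and $\etw=1/\beta_w$. Then, for all $T$ and $m$,
\[
\E\|\nabla\Phi(\hat\theta_T)\|^2\lesssim\frac{\kappa_wM}{T}+\frac{T\nu^2N}{\kappa_w}+\frac{\mathbf 1_{\{m<n\}}}{m}\cdot\frac{L_\theta^2+\kappa^2L_w^2}{\kappa_w}.
\]
\end{proposition}

\begin{proof}
We expand $V$ at $b=w+\etw h$ instead of $w$. Let $\hv=\hv(\theta,b)$, $\hg=\nabla_\theta F(\theta,\hv)$, $r=\|\hv-w\|$ and $\bar r=\|\hv-b\|$. Smoothness gives $\frac{\etw}2\|h\|^2\le F(\theta,b)-F(\theta,w)\le\Phi(\theta)-F(\theta,w)$, and $V\ge\Phi$ gives $\Phi(\theta)-F(\theta,\hv)\le c\bar r^2$. With strong concavity, these yield
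\begin{align*}
\bar r^2=r^2-2\etw\ip{h}{\hv-w}+\etw^2\|h\|^2
&\le(1-\gamma)r^2+2\etw\big(\Phi(\theta)-F(\theta,\hv)\big)\\
&\le(1-\gamma)r^2+\tfrac\gamma2\bar r^2 .
\end{align*}
Hence $\bar r^2\le(1-\frac\gamma2)r^2$. So \eqref{eq:key} still holds, and $V(\theta,b)=F(\theta,\hv)+c\bar r^2\le V(\theta,w)-\frac{c\gamma}2r^2$.

Apply Lemma~\ref{lem:descent} at $(\theta,b)$, with $\xi=-\ett\tg$ and the mean-zero increment $\zeta=\etw(\tih-h)$. This gives \eqref{eq:mid}, where $\Sigma$ now only has to bound $\E\|\tg-g\|^2+\kappa^2\E\|\tih-h\|^2$. The variance of the mean of a random $m$-subset is at most $\mathbf 1_{\{m<n\}}/m$ times the population variance. So we may take
\[
\Sigma=\mathbf 1_{\{m<n\}}(L_\theta^2+\kappa^2L_w^2)/m+CT\nu^2N .
\]
The derivation of \eqref{eq:master} from \eqref{eq:key} and \eqref{eq:mid} is unchanged.
\end{proof}

To compare with the original, put $N'=d_\theta L_\theta^2+\kappa^2d_wL_w^2/\kappa_w\ge N/\kappa_w$ and take $T\asymp\nu^{-1}\sqrt{\kappa_wM/N'}$. This is the horizon in Theorem~E.3 of \citet{lgr}, with the factor $\ln(1/\delta)^{-1/2}$ made explicit. The first two terms are then $\lesssim\nu\sqrt{\kappa_wMN'}$, which is the privacy term of that theorem up to an absolute constant. The third term is at most its minibatch term.

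\end{document}
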